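# Continuous Recourse Without Strict Feasibility: Every Analytic Set Occurs

Claude

*Autonomous unpublished manuscript*

A theorem of Rockafellar and Wets gives conditions, among them strict feasibility, under which a convex stochastic program has the same infimum over continuous recourse functions as over measurable ones. It is shown that strict feasibility cannot be replaced by any Borel condition that is both necessary and sufficient. For every analytic subset $E$ of a cube, a two-stage linear problem is constructed which meets all the other conditions and whose two infima agree exactly when a parameter lies in $E$. The decisions are scalars, the observations are independent and uniform on boxes, and the coefficients are polynomials in the observations and the parameter. With one more decision, taken in advance, the gap between the infima can be any lower semianalytic function with values in $[0,1]$.

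## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_N)$ be a sequence of observations with distribution $\sigma$ and support $\Xi$. A decision $x_k\in\mathbb R^{n_k}$ follows the $k$th observation, so that a recourse function has the *nonanticipative* form

$$x(\xi)=(x_1(\xi_1),x_2(\xi_1,\xi_2),\dots,x_N(\xi_1,\dots,\xi_N))\in\mathbb R^n. \tag{1.1}$$

Its expected cost is $F(x)=\int f(\xi,x(\xi))\,d\sigma$, where $f(\xi,\cdot)$ is finite on the set $D(\xi)$ of feasible decisions and equals $+\infty$ elsewhere. Write $\mathcal N_\infty$ for the essentially bounded measurable functions that agree almost everywhere with a measurable function of the form (1.1). Write $\mathcal N_{\mathscr C}$ for the continuous functions of that form. Rockafellar and Wets [12, Theorem 2] proved that

$$\inf\{F(x)\mid x\in\mathcal N_\infty\}=\inf\{F(x)\mid x\in\mathcal N_{\mathscr C}\} \tag{1.2}$$

under three hypotheses.

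**(H1)** Their conditions (A1)–(A6) hold. That is, $\Xi$ is compact; $f$ is convex and lower semicontinuous in $x$ and measurable in $\xi$; each $D(\xi)$ has interior points; $\operatorname{cl}D$ is lower semicontinuous with closed graph; and $f(\cdot,x)$ is summable over $U$ for $x\in V$ whenever $f$ is finite on a relatively open product $U\times V$.

**(H2)** The measure $\sigma$ is "laminary." We need only know that this holds when the observations are independent.

**(H3)** The problem is *strictly feasible*: for some $x\in\mathcal N_\infty$, the margin $\varepsilon_x(\xi)=\operatorname{dist}(x(\xi),\mathbb R^n\setminus D(\xi))$ satisfies $1/\varepsilon_x\in\mathscr L^\infty$.

The three counterexamples in [12] concern (H1) and (H2). Our subject is (H3). It is not necessary for (1.2), and we ask whether it can be weakened to a condition that is.

The question matters because continuous recourse underlies the duality theory with measures as multipliers [13]. What is known for a single stage suggests a favorable answer. Walkup and Wets [16] obtained continuous optimal recourse for a class of linear problems. Michael's theorem [9] gives continuous selections of lower semicontinuous multifunctions with nonempty closed convex values. When lower semicontinuity fails, one can repeatedly discard from each value the points not approached by nearby values. Brown [3] showed that, for closed convex values in $\mathbb R^n$ over a metric space, a continuous selection exists if and only if no value is empty after a number of steps depending only on $n$.

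Fefferman and Kollár [4] give a finite test of this kind for linear equations. They also show that a polynomial system with a continuous solution has a continuous semialgebraic one. Sokantika and Thamrongthanyalak [14] prove the latter statement for semialgebraic convex-valued multifunctions. Luli and O'Neill [7] have a negative result for $C^m$ solutions of linear inequalities, but it concerns only criteria in the form of finitely many differential inequalities.

We show that this finite theory has no counterpart for two stages, and we determine exactly how complicated the answer becomes.

A *polynomial family* is a problem depending on $\lambda\in\Lambda=[0,1]^j$ as follows. The observations are independent and uniform on compact boxes $\Xi_k$, and

$$D_\lambda(\xi)=\{x\in Q\mid A(\lambda,\xi)x\le b(\lambda,\xi)\}, \tag{1.3}$$

where $Q$ is a compact box with interior points. On $D_\lambda(\xi)$ the cost is affine in $x$. The coefficients of the cost and the entries of $A$ and $b$ are polynomials in $(\lambda,\xi)$, and all boxes have rational vertices. The family is *rational* if the polynomials have rational coefficients. It is *regular* if for each $(\lambda,\xi)$ some point of $Q$ satisfies all the inequalities $Ax\le b$ strictly. The two sides of (1.2) are denoted by $\operatorname{val}_\infty(\lambda)$ and $\operatorname{val}_{\mathscr C}(\lambda)$.

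Every member of a regular family satisfies (H1) and (H2). Indeed, the strict solutions are dense in $D_\lambda(\xi)$, include interior points, and remain feasible when $\xi$ is perturbed. The other conditions are immediate. Since $D_\lambda$ has closed graph, a continuous function that is feasible almost everywhere is feasible everywhere.

For a regular family, measurable feasibility is elementary. The first part of [12, Theorem 2], which does not use (H3), makes an almost everywhere feasible recourse function feasible everywhere. By semialgebraic choice, $\operatorname{val}_\infty(\lambda)<\infty$ is then equivalent to

$$\forall\xi_1\,\exists x_1\cdots\forall\xi_N\,\exists x_N:\quad x\in D_\lambda(\xi).$$

By the Tarski–Seidenberg theorem [2], this defines a semialgebraic set of parameters. For $j=1$ it is a finite union of intervals and points.

**Counterexample.** Some substitute for (H3) is needed. Let $\xi_1=r\in[-1,1]$, $\xi_2=\eta\in[0,1]$, $Q=[-1,1]^2$, and impose

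$$\tfrac12|r|-rx_2-(1-\eta)\le x_1\le\eta .$$

These are three polynomial inequalities, strictly satisfied by $(\eta-\frac14,0)$. The recourse function $(0,\frac12\operatorname{sgn}r)$ is feasible. For any everywhere feasible recourse function, $\eta=0$ gives $x_1(r)\le0$, and $\eta=1$ then gives $rx_2(r,1)\ge\frac12|r|$. Thus $x_2$ is discontinuous.

This obstruction is local and easy to detect. To describe the general situation we need analytic sets, the continuous images of Borel sets. They need not be Borel [6]. Their effective counterparts are the $\Sigma^1_1$ sets, whose definition is recalled in Section 2. A function $g$ is *lower semianalytic* if $\{(\lambda,t)\mid g(\lambda)<t\}$ is analytic, and *effectively* so if this set is $\Sigma^1_1$.

**Theorem 1.** *Let $E\subset\Lambda$ be analytic and let $1\le\nu<\infty$. There is a regular polynomial family with $N=2$, $n_1=n_2=1$, zero cost, and a single inequality in (1.3), which has the following properties.*

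(a) *One semialgebraic nonanticipative function $\bar x$ is feasible for all $\lambda$ and $\xi$. For every $\lambda$ its margin satisfies $1/\varepsilon_{\bar x}\in\mathscr L^\nu$.*

(b) *A continuous feasible recourse function exists, or equivalently (1.2) holds, if and only if $\lambda\in E$.*

*If $E$ is $\Sigma^1_1$, the family can be taken rational.*

In particular, $\mathscr L^\infty$ in (H3) cannot be relaxed to $\mathscr L^\nu$ for any finite $\nu$.

**Corollary 1.** (a) *For regular two-stage problems with scalar decisions and suitable fixed dimensions and degrees, no Borel condition on the coefficients is equivalent to (1.2).*

(b) *For a certain rational family as in Theorem 1, with $j=1$, the set of positive integers $i$ such that (1.2) holds at $\lambda=1/i$ is $\Sigma^1_1$-complete. Hence it is not definable in first-order arithmetic.*

(c) *For some $i$, the problem in* (b) *has continuous feasible recourse functions, but none of them has a computable modulus of continuity. In particular, none of them is Hölder continuous or semialgebraic.*

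Finite gaps can be prescribed as well. For this we admit a decision $x_0$ taken before anything is observed. In the terms of [12], this is a three-stage problem whose first observation is constant.

**Theorem 2.** *Let $g:\Lambda\to[0,1]$ be lower semianalytic. There is a regular polynomial family with scalar decisions $x_0$, $x_1(\xi_1)$, $x_2(\xi_1,\xi_2)$, cost $1-x_0$, and a single inequality in (1.3), such that*

$$\operatorname{val}_\infty(\lambda)=0,\qquad\operatorname{val}_{\mathscr C}(\lambda)=g(\lambda)\qquad\text{for all }\lambda\in\Lambda. \tag{1.4}$$

*The family can be taken rational if $g$ is effectively lower semianalytic.*

*Conversely, for every polynomial family $\operatorname{val}_{\mathscr C}$ is lower semianalytic, and effectively so if the family is rational.*

By the converse, the parameters admitting continuous feasible recourse always form an analytic set, and a $\Sigma^1_1$ set in the rational case. The classes of sets and functions in the two theorems are therefore exact. Lower semianalytic value functions are familiar in dynamic programming [1, 15], where they arise from general Borel data. Here the data are polynomials, and the measurable value is constant.

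**Corollary 2.** *If the last decision may be a vector and several inequalities are allowed, then Theorem 1(b) and (1.4) can be realized by regular families with $\operatorname{val}_\infty\equiv0$ in which $A$ and $b$ are affine in $(\lambda,\xi)$.*

**Corollary 3.** *For every analytic $E\subset\Lambda$ there is a system of two linear equations, with coefficients and right sides polynomial in $(\lambda,\xi_1,\xi_2)$, in a scalar unknown $x_1(\xi_1)$ and a vector unknown $y(\xi_1,\xi_2)$, which has a continuous solution on a box $\Xi_1\times\Xi_2$ if and only if $\lambda\in E$.*

If $x_1$ could depend on $\xi_2$, the set in Corollary 3 would be semialgebraic, by the test in [4].

*Remark.* Two stages are needed in Theorem 1, since for $N=1$ condition (H3) follows from (H1) [12, Theorem 1]. The coefficient of $x_2$ must also be random. If it is not, the feasible $x_2$ form a polytope with a fixed matrix, whose point of least norm is continuous in the right side. The problem then reduces to selecting $x_1(\xi_1)$ continuously from the convex set $\{x_1\mid\forall\xi_2\,\exists x_2:(x_1,x_2)\in D_\lambda(\xi)\}$. By Brown's test, this is a semialgebraic condition on $\lambda$. No attempt is made here to minimize the dimensions of the observations, which are large.

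The proofs rest on the following mechanism. Along each of a prescribed family of lines through $\xi_1=0$, the decision $x_1$ ties together the values of $x_2$ at two different second observations. Distinct lines do not interact away from the origin, so measurable recourse is unaffected. Continuity, however, imposes all these relations on the single function $x_2(0,\cdot)$, which must then solve a system of functional equations.

Several ingredients are borrowed. The use of lines through a point has an analogue in Gabrielov's example [5] on formal and convergent relations among analytic functions. The coding of analytic sets by uncountable compact sets goes back to Mazurkiewicz, Sierpiński and Hurewicz (see [6]). The combination of a Diophantine representation [8] with a periodic function that detects integers is in the manner of Richardson [11].

## 2. Preparatory Results

The purpose of this section is to encode a given function in a system of two-term linear functional equations on a cube.

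A set $E\subset\mathbb R^n$ is $\Sigma^1_1$ if it has the following representation. There is a computably enumerable set $\mathscr S$ of pairs $(O,\beta)$, with $O$ an open rational box and $\beta$ a finite sequence of positive integers, such that a point belongs to $E$ exactly when it has a *witness*. A witness for $y$ is an infinite sequence of positive integers having no initial segment $\beta$ with $(O,\beta)\in\mathscr S$ and $y\in O$.

We use the following standard facts [10]. The class $\Sigma^1_1$ contains the effectively open and effectively closed sets. It is closed under finite intersections, effective countable unions, computable substitutions, and projection along computable Polish spaces. There is a $\Sigma^1_1$ subset of $[0,1]\times\mathbb R^n$ whose sections include every analytic subset of $\mathbb R^n$.

Throughout this section, $\varphi:\Lambda\to[0,1]$ is a function for which

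$$\{(\lambda,t)\in\Lambda\times\mathbb R\mid t<\varphi(\lambda)\}\quad\text{is }\Sigma^1_1. \tag{2.1}$$

**Proposition 1.** *Let $\mathscr I$ be a countable family of nondegenerate closed subintervals of $[0,1]$, and let $K=[0,1]\setminus\bigcup_{I\in\mathscr I}\operatorname{int}I$. If $K$ is countable, every continuous function on $[0,1]$ that is constant on each $I\in\mathscr I$ is constant. If $K$ is uncountable, there is a continuous nondecreasing $h$, constant on each $I\in\mathscr I$, with $h(0)=0$ and $h(1)=1$.*

*Proof.* In the first case the range of the function is a countable interval, hence a point. In the second, the compact set $K$ contains a Cantor set and so carries a probability measure without atoms. Take for $h$ its distribution function. ∎

**Proposition 2.** *There is a computably enumerable set $\mathscr T$ of triples $(B,t_0,I)$, where $B\subset\mathbb R^j$ is a closed rational box, $t_0\ge0$ is rational, and $I\subset[0,1]$ is a nondegenerate closed rational interval, with the following property. For $\lambda\in\Lambda$ and $t\in[0,1]$, put*

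$$\mathscr I(\lambda,t)=\{I\mid(B,t_0,I)\in\mathscr T\text{ for some }B\ni\lambda\text{ and }t_0\le t\},$$

*and let $K(\lambda,t)$ be the corresponding set in Proposition 1. Then $K(\lambda,t)$ is uncountable if and only if $t<\varphi(\lambda)$.*

*Proof.* Let $\mathscr S$ represent the set (2.1). Identify an irrational number in $(0,1)$ with the sequence $(\alpha_1,\alpha_2,\dots)$ of its continued fraction digits. The irrationals beginning with $\alpha_1,\dots,\alpha_l$ are those of a closed rational interval $I(\alpha_1,\dots,\alpha_l)$. Let $\mathscr T$ consist of

(i) all triples $(\Lambda,\ \alpha_1/\alpha_2,\ I(\alpha_1,\alpha_2))$;

(ii) all triples $(B,\ 0,\ I(\alpha_1,\dots,\alpha_{2l+2}))$, $l\ge0$, for which some $(O,\beta)\in\mathscr S$ satisfies $B\times\{\alpha_1/\alpha_2\}\subset O$ and $\beta=(\alpha_4,\alpha_6,\dots,\alpha_{2l+2})$.

This set is computably enumerable. An irrational number lies in $K(\lambda,t)$ exactly when $\alpha_1/\alpha_2>t$ and $(\alpha_4,\alpha_6,\dots)$ is a witness for $(\lambda,\alpha_1/\alpha_2)$.

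If $t\ge\varphi(\lambda)$ there is no such number, and $K(\lambda,t)$ consists of rationals. If $t<\varphi(\lambda)$, choose $\alpha_1/\alpha_2$ strictly between them, and choose a witness. The digits $\alpha_3,\alpha_5,\dots$ remain arbitrary, so $K(\lambda,t)$ is uncountable. ∎

We next replace the enumeration by polynomials. The Davis–Putnam–Robinson–Matiyasevich theorem [8] states that every computably enumerable set of integer tuples of a fixed length is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.

Code a triple in $\mathscr T$ by a positive common denominator and the numerators of its rational data. We obtain a polynomial $P(w)$, $w\in\mathbb R^d$, such that the initial parts of its integer zeros are exactly these codes. Write $\tau=(t,s,s')$. Let $V\subset\Lambda\times[0,1]^3\times\mathbb R^d$ be defined by $P(w)=0$ and the conditions

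$$\lambda\in B,\qquad t_0\le t,\qquad s,s'\in I,$$

written in terms of the coordinates of $w$ with the denominator cleared. Then $V$ is given by finitely many weak polynomial inequalities with integer coefficients, and

$$\exists w\in\mathbb Z^d:(\lambda,\tau,w)\in V\quad\Longleftrightarrow\quad s,s'\text{ lie in a common }I\in\mathscr I(\lambda,t). \tag{2.2}$$

For $\lambda\in\Lambda$ and $\gamma\in[0,1]$, consider the following equations. The unknown functions are $y_0$ on $[0,1]$, $y$ on $[0,1]^2$, and $\Psi$ on $[0,1]^3\times\mathbb R^d\times\mathbb R^d$. The $\mathbf e_i$ are the unit vectors of $\mathbb R^d$.

$$y(t,0)=\gamma, \tag{2.3}$$

$$y(t,1)=t\,y_0(t), \tag{2.4}$$

$$\Psi(\tau,w,0)=y(t,s), \tag{2.5}$$

$$\Psi(\tau,w,\theta+\mathbf e_i)=\Psi(\tau,w,\theta)\qquad(i=1,\dots,d), \tag{2.6}$$

$$\Psi(\tau,w,w)=y(t,s')\qquad\text{whenever }(\lambda,\tau,w)\in V. \tag{2.7}$$

All variables here are real. No integrality is imposed.

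**Proposition 3.** (a) *Every continuous solution of (2.3)–(2.7) satisfies $\gamma=\varphi(\lambda)\,y_0(\varphi(\lambda))$.*

(b) *If $\gamma=0$ or $\gamma<\varphi(\lambda)$, there is a continuous solution with all values in $[0,1]$.*

*Proof.* (a) Put $t=\varphi(\lambda)$, and let $s,s'\in I\in\mathscr I(\lambda,t)$. Take $w\in\mathbb Z^d$ as in (2.2). By (2.5), (2.6) and (2.7),

$$y(t,s)=\Psi(\tau,w,0)=\Psi(\tau,w,w)=y(t,s').$$

Since $K(\lambda,t)$ is countable, Proposition 1 shows that $y(t,\cdot)$ is constant. Now apply (2.3) and (2.4).

(b) For $\gamma=0$ take all functions to be zero. For $0<\gamma<\varphi(\lambda)$, let $h$ be given by Proposition 1 for the family $\mathscr I(\lambda,\gamma)$, and set

$$y(t,s)=\gamma-\max\{\gamma-t,0\}\,h(s),\qquad y_0(t)=\gamma/\max\{t,\gamma\}.$$

These functions are continuous, take values in $[0,1]$, and satisfy (2.3) and (2.4). Moreover, $y(t,\cdot)$ is constant on every $I\in\mathscr I(\lambda,t)$. For $t>\gamma$ this is trivial, and for $t\le\gamma$ it follows from $\mathscr I(\lambda,t)\subset\mathscr I(\lambda,\gamma)$.

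In the metric space $[0,1]^3\times\mathbb R^d\times(\mathbb R^d/\mathbb Z^d)$ consider the closed sets

$$C_0=\{(\tau,w,\theta)\mid\theta\equiv0\},\qquad C_1=\{(\tau,w,\theta)\mid\theta\equiv w,\ (\lambda,\tau,w)\in V\}.$$

Prescribe the value $y(t,s)$ on $C_0$ and the value $y(t,s')$ on $C_1$. On the intersection $w$ is integral, so the two values agree by (2.2). Tietze's theorem gives a continuous extension with values in $[0,1]$. Its periodic lift is the required $\Psi$. ∎

**Proposition 4** (Two-Term Systems). *For every sufficiently large $m$, with $U=[-1,1]^m$, there is a set $Z\subset\Lambda\times U\times U\times[0,1]^2$ whose sections $Z_\lambda$ define systems*

$$Y(q)=aY(p)+c\gamma\qquad\text{for all }(p,q,a,c)\in Z_\lambda \tag{2.8}$$

*with the following properties, for all $\lambda\in\Lambda$ and $\gamma\in[0,1]$.*

(a) *$Z$ is a finite union of compact sets, each defined by finitely many weak polynomial inequalities with rational coefficients. One has $a+c\le1$ on $Z$, and $(p,p,1,0)\in Z_\lambda$ for all $p\in U$.*

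(b) *Every continuous solution $Y:U\to\mathbb R$ satisfies $\gamma\le\varphi(\lambda)\max Y$.*

(c) *If $\gamma=0$ or $\gamma<\varphi(\lambda)$, there is a continuous solution $Y:U\to[0,1]$.*

*Proof.* Let $\Sigma$ be the sphere of points $(\omega,\pi)\in\mathbb R\times\mathbb R^{2d}$ with $\omega^2+|\pi|^2=\omega$, and write $\pi=(\pi',\pi'')$. The map $(\omega,\pi)\mapsto(w,\theta)=\pi/\omega$ is a homeomorphism of $\Sigma\setminus\{0\}$ onto $\mathbb R^{2d}$, under which $\omega=(1+|w|^2+|\theta|^2)^{-1}$.

Take $m\ge2d+5$. Three disjoint compact subsets of $U$ are formed by the points

$$[t]=(-1,t,0,\dots,0),\qquad[t;s]=(0,t,s,0,\dots,0),\qquad[\tau;\omega;\pi]=(1,\tau,\omega,\pi,0,\dots,0).$$

This notation always includes the requirements $t,s,s'\in[0,1]$ and $(\omega,\pi)\in\Sigma$. Let $Z$ be the union of the sets in the following table, where $\tau=(t,s,s')$.

| Encodes | $p$ | $q$ | $a$ | $c$ | Further conditions |
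|---|---|---|---|---|---|
| identity | any | $p$ | $1$ | $0$ | |
| (2.3) | $[t;0]$ | $[t;0]$ | $0$ | $1$ | |
| (2.4) | $[t]$ | $[t;1]$ | $t$ | $0$ | |
| (2.5) | $[t;s]$ | $[\tau;\omega;\pi]$ | $\omega$ | $0$ | $\pi''=0$ |
| (2.6) | $[\tau;\omega;\pi]$ | $[\tau;a\omega;a(\pi',\pi''\pm\omega\mathbf e_i)]$ | any in $[0,1]$ | $0$ | |
| (2.7) | $[t;s']$ | $[\tau;\omega;\pi]$ | $\omega$ | $0$ | $\pi'=\pi''$, $(\lambda,\tau,\pi'/\omega)\in V$ |

In the last row, each inequality defining $V$ is multiplied by a power of $\omega$ that makes it polynomial, so that the condition has a meaning at $\omega=0$. Property (a) is clear.

Relate $Y$ to $y_0,y,\Psi$ by

$$Y[t]=y_0(t),\qquad Y[t;s]=y(t,s),\qquad Y[\tau;\omega;\pi]=\omega\,\Psi(\tau,\pi/\omega)\quad(\omega>0). \tag{2.9}$$

Apart from the identity row, the equations (2.8) that do not involve the point $0\in\Sigma$ are precisely (2.3)–(2.7). For (2.6), note that of the two arguments $(w,\theta)$ and $(w,\theta+\mathbf e_i)$, the one with the smaller weight $\omega$ can be taken as $q$. Then $a$ is the ratio of the weights. Property (b) now follows from Proposition 3(a).

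For (c), take the solution in Proposition 3(b), define $Y$ by (2.9), and put $Y[\tau;0;0]=0$. Since $\Psi$ is bounded, $Y$ is continuous on the three compact sets. Extend it continuously to $U$ with values in $[0,1]$. Each equation that involves $0\in\Sigma$ reads $0=0$, so (2.8) holds. ∎

## 3. Derivation of the Main Results

Keep $\varphi$ as in (2.1), and $Z$ and $U$ as in Proposition 4. We shall realize (2.8) by a single linear constraint on a recourse function.

First we replace $Z$ by an algebraic set. Let its pieces be defined by inequalities $P_{il}\ge0$, where $i$ labels the piece. After repeating some inequalities, $l$ runs over the same range $1,\dots,l_0$ for every $i$. For $z=(p,q,a,b,c,\zeta_0,\dots,\zeta_{l_0})\in\mathbb R^\ell$, put

$$G(\lambda,z)=(a^2+b^2+c^2-1)^2+\prod_i\sum_{l=1}^{l_0}\bigl(P_{il}(\lambda,p,q,a^2,c^2)-\zeta_l^2\bigr)^2 .$$

On the zero set of $G$ every coordinate except $\zeta_0$ is bounded, and $\zeta_0$ is free. Hence, for a large integer $R$ and every $\lambda$, the map $z\mapsto(p,q,a^2,c^2)$ takes

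$$\Gamma_\lambda=\{z\mid G(\lambda,z)=0,\ |z|=R\}$$

onto $Z_\lambda$. Choose an integer $e\ge\max\{2,\deg G\}$, put $k=2e+1$, and define the polynomial

$$H(\lambda,r,v)=r^{2e}\Bigl(G(\lambda,v/r)^2+\bigl(|v/r|^2-R^2\bigr)^2\Bigr). \tag{3.1}$$

It is a sum of two squares of polynomials.

The observations will be

$$\xi_1=(r,v)\in[-1,1]^{1+\ell},\qquad\xi_2=(\eta,u)\in[0,1]\times U.$$

Denote by $v_p,v_q,v_a,v_b,v_c$ the parts of $v$ corresponding to $p,q,a,b,c$, and let $M=v_a^2+v_b^2+v_c^2$. Define

$$\begin{aligned}
L_0&=x_1-r^k(v_a^2x_2+v_c^2\gamma),&T_0&=H+|ru-v_p|^2,&S_0&=T_0+9\eta^2,\\
L_1&=r^kMx_2-x_1,&T_1&=H+|ru-v_q|^2,&S_1&=T_1+9(1-\eta)^2.
\end{aligned}$$

The constraints are $|x_1|\le2$, $|x_2|\le1$, and

$$(1-\eta)L_0+\eta L_1\le(1-\eta)S_0+\eta S_1. \tag{3.2}$$

This inequality is linear in $(\gamma,x_1,x_2)$, and its coefficients are rational polynomials in $(\lambda,\xi)$. Since $S_0=0$ forces $\eta=0$ and $S_1=0$ forces $\eta=1$, it implies

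$$L_i\le0\quad\text{wherever }S_i=0\qquad(i=0,1). \tag{3.3}$$

We shall interpolate in $\eta$ with the function $\chi=3\eta^2-2\eta^3$. On $[0,1]$ it satisfies

$$0\le\chi\le3\eta^2,\qquad0\le1-\chi\le3(1-\eta)^2. \tag{3.4}$$

In the three lemmas below, $\lambda\in\Lambda$ and $\gamma\in[0,1]$ are arbitrary.

**Lemma 1.** *The semialgebraic nonanticipative function*

$$\bar x_1=r^kv_c^2\gamma,\qquad\bar x_2=\chi v_c^2\gamma/M\quad(\bar x_2=0\text{ if }M=0)$$

*satisfies $|\bar x_1|\le\gamma$ and $0\le\bar x_2\le\gamma$. It satisfies (3.2) with slack at least*

$$(1-\eta)T_0+\eta T_1+6\eta(1-\eta). \tag{3.5}$$

*For each $\xi$, some point within the bounds satisfies (3.2) strictly.*

*Proof.* At $\bar x$ we have $L_0=-r^kv_a^2\bar x_2$ and $L_1=r^kv_c^2\gamma(\chi-1)$. By (3.4), $|L_0|\le3\eta^2$ and $|L_1|\le3(1-\eta)^2$, which gives (3.5). The slack is positive for $0<\eta<1$. For $\eta\in\{0,1\}$ the coefficient $1-2\eta$ of $x_1$ in (3.2) is nonzero, and a small change in $\bar x_1$ makes the inequality strict. ∎

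**Lemma 2.** *If continuous real functions $x_1(\xi_1)$ and $x_2(\xi_1,\eta,u)$ satisfy (3.3), then $Y(u)=x_2(0,0,u)$ solves (2.8).*

*Proof.* Fix $z\in\Gamma_\lambda$, and let $\xi_1=(r,rz)$ with $0<|r|\le1/R$. Then $H=0$ and $M=r^2$. Thus $S_0=0$ at $\xi_2=(0,p)$, and $S_1=0$ at $\xi_2=(1,q)$. The decision $x_1$ is the same at these two points. Adding the two inequalities (3.3) therefore gives

$$r^{k+2}\bigl[x_2(\xi_1,1,q)-a^2x_2(\xi_1,0,p)-c^2\gamma\bigr]\le0 .$$

The exponent $k+2$ is odd. Letting $r\to0$ from each side, we obtain

$$x_2(0,1,q)=a^2Y(p)+c^2\gamma .$$

The tuples $(p,p,1,0)\in Z_\lambda$ show that $x_2(0,1,\cdot)=Y$. Since $\Gamma_\lambda$ maps onto $Z_\lambda$, (2.8) follows. ∎

The converse is the delicate step. A solution of (2.8) may have a very poor modulus of continuity, whereas the slack is a fixed polynomial.

**Lemma 3.** *If (2.8) has a continuous solution $Y:U\to[0,1]$, there are continuous functions $x_1(\xi_1)\in[-2,2]$ and $x_2(\xi_1,\xi_2)\in[0,1]$ such that everywhere*

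$$|L_0|\le S_0,\qquad|L_1|\le S_1. \tag{3.6}$$

*In particular, they satisfy (3.2).*

*Proof.* Extend $Y$ to $\mathbb R^m$ by composing it with the nearest-point projection onto $U$. Set

$$x_1=r^k\bigl(v_a^2Y(v_p/r)+v_c^2\gamma\bigr)\quad(r\ne0),\qquad x_1=0\quad(r=0).$$

Since $|x_1|\le2|r|^k$, this function is continuous and lies in $[-2,2]$.

Let $\rho=|r|^kM$. On the open set where $\rho>0$, define

$$Y_0=Y(v_p/r),\qquad Y_1=\frac{v_a^2Y_0+v_c^2\gamma}{M},\qquad X_i=\frac{\rho Y_i+T_iY(u)}{\rho+T_i}\quad(i=0,1).$$

Where $\rho=0$, put $X_i=Y(u)$. All these functions take values in $[0,1]$.

We claim that $X_i$ is continuous in $(\xi_1,u)$. If it is not, there are $\delta>0$ and a sequence of points with $\rho>0$, converging to a point with $\rho=0$, along which

$$\delta\le|X_i-Y(u)|=\frac{\rho}{\rho+T_i}\,|Y_i-Y(u)|.$$

Both factors on the right are at most $1$. Hence, along the sequence,

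$$T_i\le\rho/\delta,\qquad|Y_i-Y(u)|\ge\delta. \tag{3.7}$$

Write $v/r=z=(p,q,a,b,c,\zeta)$, and note that $|r|M\to0$. By (3.1) and (3.7),

$$G(\lambda,z)^2+(|z|^2-R^2)^2=H/r^{2e}\le|r|M/\delta\to0 .$$

Thus $z$ is bounded, and along a subsequence it converges to a point $z^*\in\Gamma_\lambda$. By the continuity of $Y$ and by (2.8),

$$Y_0\to Y(p^*),\qquad Y_1\to(a^*)^2Y(p^*)+(c^*)^2\gamma=Y(q^*).$$

Also $T_i/r^2\le|r|^{k-2}M/\delta\to0$. This gives $u\to p^*$ if $i=0$, and $u\to q^*$ if $i=1$. In either case $Y_i-Y(u)\to0$, contrary to (3.7). The claim is proved.

Next we show that $|L_i|\le T_i$ when $x_2$ is given the value $X_i$. Where $\rho=0$, both $L_0$ and $L_1$ vanish. Where $\rho>0$, the respective values are

$$L_0=r^kv_a^2(Y_0-X_0),\qquad L_1=r^kM(X_1-Y_1),$$

and therefore

$$|L_i|\le\rho\,|X_i-Y_i|=\frac{\rho T_i}{\rho+T_i}\,|Y(u)-Y_i|\le T_i .$$

Finally, put $x_2=(1-\chi)X_0+\chi X_1$. By (3.4), $|x_2-X_0|\le3\eta^2$ and $|x_2-X_1|\le3(1-\eta)^2$. The coefficient of $x_2$ in each $L_i$ has absolute value at most $3$, so (3.6) follows. ∎

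Proposition 4 and Lemmas 2 and 3 now give the basic conclusion. Let $\Delta(\lambda)$ be the set of $\gamma\in[0,1]$ for which a continuous nonanticipative pair $(x_1,x_2)$ satisfies (3.2) and the bounds. Since the bounds imply $\max Y\le1$ in Lemma 2,

$$\{0\}\cup[0,\varphi(\lambda))\subset\Delta(\lambda)\subset[0,\varphi(\lambda)]. \tag{3.8}$$

If real coefficients are allowed, the set in (2.1) need only be analytic. To see this, let $\mathscr U\subset[0,1]\times\mathbb R^{j+1}$ be a $\Sigma^1_1$ set having every analytic set as a section, and put

$$\varphi^*(\mu,\lambda)=\sup\bigl(\{0\}\cup\{t\in\mathbb Q\cap(0,1)\mid(\mu,\lambda,t)\in\mathscr U\}\bigr).$$

Then $\varphi^*$ satisfies (2.1) on $[0,1]^{j+1}$, and $\varphi=\varphi^*(\mu,\cdot)$ for some $\mu$. Carry out the construction for $\varphi^*$ and fix this value of $\mu$. The lemmas and (3.8) remain valid.

*Proof of Theorem 1.* Let $\varphi$ be the function equal to $1$ on $E$ and $0$ elsewhere. Fix $\gamma=\frac12$, and choose $m>2\nu$ in Proposition 4. By Lemma 1 the family is regular and $\bar x$ is always feasible. Assertion (b) follows from (3.8).

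It remains to estimate the margin. The point $\bar x(\xi)$ is at distance at least $\frac12$ from the boundary of $Q=[-2,2]\times[-1,1]$. The vector of coefficients of $(x_1,x_2)$ in (3.2) has norm less than $4$. Hence (3.5) gives

$$\varepsilon_{\bar x}(\xi)\ge\tfrac14\min\{2,\ |ru-v_p|^2,\ |ru-v_q|^2\}.$$

Each of $v_p$ and $v_q$ is uniform on $[-1,1]^m$ and independent of $(r,u)$. Since $2\nu<m$, the functions $|ru-v_p|^{-2\nu}$ and $|ru-v_q|^{-2\nu}$ are summable. This proves (a). ∎

*Proof of Theorem 2.* Take $\varphi=1-g$, and regard $\gamma$ as the decision $x_0\in[0,1]$. By Lemma 1 the family is regular, and $x_0=1$ can be completed to a measurable feasible recourse function. Thus $\operatorname{val}_\infty=0$. By (3.8), $\operatorname{val}_{\mathscr C}=1-\sup\Delta=g$.

For the converse, consider any polynomial family. With the supremum norm, $\mathcal N_{\mathscr C}$ is a computable Polish space in which the nonanticipative rational polynomials are dense. Let $\operatorname{viol}(\lambda,x)\ge0$ be the largest violation over $\Xi$ of the inequalities and bounds. Let $\operatorname{cost}(\lambda,x)$ be the integral of the affine cost. Both are Lipschitz on bounded subsets of $\Lambda\times\mathcal N_{\mathscr C}$. For a rational family both are computable, since their values at rational parameters and rational polynomials are computable, as are Lipschitz bounds. Now

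$$\operatorname{val}_{\mathscr C}(\lambda)<t\quad\Longleftrightarrow\quad\exists x\in\mathcal N_{\mathscr C}:\ \operatorname{viol}(\lambda,x)=0\ \text{ and }\ \operatorname{cost}(\lambda,x)<t .$$

The right side defines an analytic set, and a $\Sigma^1_1$ set in the rational case. ∎

*Proof of Corollary 1.* For (a), apply Theorem 1 to an analytic set $E$ that is not Borel. The coefficients of the problem depend continuously on $\lambda$, so a Borel criterion would make $E$ Borel.

For (b), let $J$ be a $\Sigma^1_1$-complete set of positive integers, such as the indices of computable trees having an infinite branch. Apply the rational case of Theorem 1 to $E=\{1/i\mid i\in J\}$.

For (c), call $\mu:\mathbb N\to\mathbb N$ a modulus for $x$ if $\|\xi-\xi'\|_\infty<2^{-\mu(l)}$ implies $\|x(\xi)-x(\xi')\|_\infty\le2^{-l}$ for all $l$. Enumerate the rational points of $\Xi$. Given $i$, $\mu$ and $L$, impose on the values of $x$ at the first $L$ points feasibility for $\lambda=1/i$, nonanticipativity, and the modulus conditions for $l\le L$. This is a finite system of rational linear inequalities, whose solvability is decidable from $i$, $L$ and $\mu(0),\dots,\mu(L)$.

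If all these systems are solvable, compactness of $Q$ gives a function on the rational points that satisfies them all. It extends to a continuous feasible recourse function with modulus $\mu$. The reverse implication is obvious. Hence the statement "some program computes a total function $\mu$ which is a modulus of a feasible recourse function for $\lambda=1/i$" is arithmetical in $i$. It defines a subset of $J$, which must be proper because $J$ is not arithmetical.

Finally, Hölder functions have computable moduli, and continuous semialgebraic functions on a box are Hölder continuous by the Łojasiewicz inequality [2]. ∎

*Proof of Corollary 2.* Rescale so that all coordinates of $\xi$ and $x$ range over $[0,1]$. The single inequality takes the form

$$\sum_i\kappa_i\,\theta_{i1}\cdots\theta_{id_i}\,y_{i0}\le0,$$

where each $\kappa_i$ is a nonzero constant, each $\theta_{il}$ is a coordinate of $(\lambda,\xi)$, and each $y_{i0}$ is either a decision or the constant $1$. Add last-stage decisions $y_{il}\in[-1,2]$ for $1\le l\le d_i$, and replace the inequality by

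$$\sum_i\kappa_iy_{id_i}\le0,\qquad(\operatorname{sgn}\kappa_i)\,(y_{il}-\theta_{il}y_{i,l-1})\ge0 .$$

The new data are affine in $(\lambda,\xi)$. Since $\theta_{il}\ge0$, every solution of the new system yields a solution of the old one. Every solution of the old one extends by $y_{il}=\theta_{il}y_{i,l-1}$. Both operations preserve cost, measurability, continuity and nonanticipativity, so both infima are unchanged.

A strict solution extends to a strict solution by $y_{il}=\theta_{il}y_{i,l-1}+\delta\operatorname{sgn}\kappa_i$ with $\delta>0$ small. Hence the new family is regular. ∎

*Proof of Corollary 3.* Use the data in the proof of Theorem 1. Each $S_i$ is a sum of squares of polynomials, say $S_i=\sum_lW_{il}^2$. Consider the equations

$$L_i=\sum_lW_{il}\,y_{il}\qquad(i=0,1),$$

with unknowns $x_1(\xi_1)$ and $y=(x_2,(y_{il}))$, and with no bounds.

A continuous solution satisfies (3.3). Lemma 2 and Proposition 4(b) then give $\frac12\le\varphi(\lambda)\max Y$, so $\lambda\in E$.

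If $\lambda\in E$, Proposition 4(c) and Lemma 3 provide continuous $x_1,x_2$ satisfying (3.6). Put $y_{il}=L_iW_{il}/S_i$ where $S_i>0$, and $y_{il}=0$ elsewhere. Then $|y_{il}|\le|W_{il}|$, and $W_{il}$ vanishes wherever $S_i$ does. These functions are therefore continuous, and they solve the two equations. ∎
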